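\documentclass[a4paper]{lipics-v2021}

\usepackage{amsthm,amsmath,amssymb,url,hyperref}
\nolinenumbers

\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\slow}{\mathsf{slow}}
\newcommand{\fast}{\mathsf{fast}}
\newcommand{\cubic}{\mathsf{cubic}}
\newcommand{\eps}{\varepsilon}

\title{A Decidability Threshold for Noisy Toric Words of Quadratic Slope}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Model checking, toric words, Sturmian words, undecidability, monadic second-order logic, prefix-independent languages}

\begin{document}
\maketitle

\begin{abstract}
Vahanwala showed that vanishing noise does not obstruct the model checking of an effectively given circle rotation, provided the boundary points of the coding lie on distinct orbits. We determine what happens without this proviso, for quadratic rotations and power-law noise. Let $\gamma$ be a real quadratic irrational, let $\alpha,\beta,c\in\mathbb{Q}(\gamma)$ with $0<\beta<1$ and $c>0$, and let $a>0$ be rational. The toric word $y$ records whether $\{\alpha+n\gamma\}<\beta$, and the noisy word $x$ records whether $\{\alpha+n\gamma\}<\beta+cn^{-a}$. We prove three results. (i) If $a<1$, it is undecidable whether the product $x\times y$ belongs to a given prefix-independent $\omega$-regular language. (ii) If $a\ge 1$, membership of $x\times y$ is decidable for all $\omega$-regular languages. (iii) Membership of $x$ alone is undecidable exactly when $a<1$ and the two endpoints of the arc $[0,\beta)$ lie on one orbit. In particular, lengthening the arc that defines the Fibonacci word by $n^{-1/2}$ at time $n$ yields a word with an undecidable monadic second-order theory.
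\end{abstract}

\section{Introduction}

Fix a real quadratic irrational $\gamma$, a starting point $\alpha$, and an arc $[0,\beta)$ of the circle $\mathbb{R}/\Z$, where $0<\beta<1$. The visits of the orbit of $\alpha$ to the arc form a \emph{toric word} $y$. If at time $n$ the arc is lengthened by $\nu(n)=cn^{-a}$, where $c,a>0$, we obtain a \emph{noisy toric word} $x$. Both are binary words, indexed by $n\ge1$:
\begin{equation}\label{eq:words}
 y(n)=1 \iff \{\alpha+n\gamma\}<\beta, \qquad
 x(n)=1 \iff \{\alpha+n\gamma\}<\beta+cn^{-a}.
\end{equation}
Their product $x\times y$ has letters $(x(n),y(n))$. When $\beta=\{\gamma\}$ the word $y$ is Sturmian, and for $\alpha=\beta=\gamma=(\sqrt5-1)/2$ it is the Fibonacci word $10110101\cdots$.

The \emph{membership problem} of a fixed infinite word asks whether the word belongs to a given $\omega$-regular language. By B\"uchi's theorem \cite{buchi}, it is decidable if and only if the monadic second-order (MSO) theory of the word is. In the \emph{prefix-independent} membership problem, the input language $L$ must satisfy $uw\in L\iff vw\in L$ for all finite $u,v$ and infinite $w$.

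Sem\"enov \cite{semenov} proved that effectively almost-periodic words have a decidable membership problem. This covers large classes of toric words \cite{toric}, and underlies the verification of sign patterns of simple linear recurrences \cite{prefixind}. Vahanwala \cite{noisy} recently extended the approach to noisy traces of \emph{noise-robust} systems. For the rotation above, noise-robustness amounts to the \emph{independent discrete orbit condition}, which says that $\beta\notin\Z+\Z\gamma$. Sturmian systems violate it.

The known obstructions in this area are of two kinds. The first kind concerns explicit systems and stops short of undecidability. Noisy Sturmian words need not be almost-periodic \cite[Sec.~5]{noisy}, and neither need the product of a toric word with a noisy version of it \cite[Sec.~6.4]{toric}. Moreover, certain prefix-independent queries subsume open problems in Diophantine approximation, see \cite[Sec.~5]{noisy} and \cite[App.~A]{whats}. The second kind gives undecidability by designing the words for that purpose. Sem\"enov encoded Turing machines into two effectively almost-periodic words whose product has an undecidable theory (see \cite[Sec.~3]{toric}). Adamczewski and Konieczny \cite[Thm.~B]{bracket} encoded Diophantine equations into generalised polynomials, showing that it is undecidable whether two given \emph{bracket words} are equal.

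This leaves a basic question open. Is the orbit condition needed for decidability when the noise is an explicit function that encodes nothing, and the continued fraction of the rotation is eventually periodic? We show that it is, and we identify the rate of decay at which it ceases to be needed. In the following summary, $\alpha,\beta,c\in\mathbb{Q}(\gamma)$ and $a$ is rational.

Our first and main result is that for $a<1$, the prefix-independent membership problem of $x\times y$ is undecidable (Thm.~\ref{thm:slow}). This holds for every $\beta$. Thus, even in a noise-robust system, where $x$ and $y$ are each effectively almost-periodic, one cannot verify specifications that compare a trace with its model.

Our second result is that the exponent is optimal: for $a\ge1$, the full membership problem of $x\times y$ is decidable (Thm.~\ref{thm:fast}).

Our third result classifies the words $x$ themselves (Thm.~\ref{thm:classification}). The membership problem of $x$ is undecidable if $a<1$ and $\beta\in\Z+\Z\gamma$, already for prefix-independent languages, and it is decidable otherwise. For $a<1$, the orbit condition of \cite{noisy} is therefore necessary as well as sufficient within this family. As an example, for $\gamma=(\sqrt5-1)/2$ and rational $a>0$, the MSO theory of
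\[
 \bigl\langle \mathbb{N};\ <,\ \{\,n\ge 1 : \{(n+1)\gamma\}<\gamma+n^{-a}\,\}\bigr\rangle
\]
is decidable if and only if $a\ge1$.

The idea of the main proof is that an automaton can differentiate the noise. The positions at which $x$ and $y$ disagree are the points of a lattice in a narrowing strip. Intersecting the strip with its own translates yields finite \emph{wedges}, which end at about the time $\tau(W)$ when the noise has decayed to a chosen level $W$. Counting modulo a fixed integer reveals one digit of $\tau(W)$, and finite differences then give access to the digits of $\tau''(W)$. Pure second differences run through these digits twice as fast as mixed ones do, and reading one sequence at two speeds suffices to check the run of a counter machine. Finally, the binomial series makes any prescribed digits appear for a suitable $W$.

Two ingredients have well-known antecedents. Reading at two speeds is a variant of Robinson's undecidability theorem for MSO with the doubling function \cite{robinson}. The strategy of extracting arbitrary finite sequences from boundedly many parameters was used for first-order theories by Hieronymi and Schulz \cite{hs}, and developed by Karimov, Nieuwveld, and Ouaknine \cite{rich}. Those works have addition or a function symbol at their disposal, whereas we have only the order and unary predicates.

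\section{The Disagreement Set}
\label{sec:wedges}

Throughout the paper, $\K=\mathbb{Q}(\gamma)$, $\Lambda=\Z+\Z\gamma$, and $\xi=\alpha-\beta$. We write $\|\cdot\|$ for the distance to the nearest integer, and $v'$ for the Galois conjugate of $v\in\K$. We put $\Nm(v)=vv'$, $\Tr(v)=v+v'$, and $\Delta=\gamma-\gamma'$. Some positive integer multiple of $\Nm$ is an integral quadratic form on $\Lambda$, and it vanishes only at $0$. By Dirichlet's unit theorem for the order $\{r\in\K: r\Lambda\subseteq\Lambda\}$, we may fix $\eps\in\K$ with
\[
 0<\eps<1/40,\qquad \eps'=1/\eps,\qquad \eps\Lambda=\Lambda.
\]

The \emph{time} of $v=n\gamma+j\in\Lambda$ is $t(v)=n$, so that $v'=v-\Delta t(v)$. Since $\gamma$ is badly approximable, there is a constant $C_0$ with the following standard properties.\footnote{The upper bound in (B2) follows from (B1). For the lower bound, if $n$ is the denominator of a convergent of $\gamma$, then any $n$ consecutive multiples of $\gamma$ meet every arc of length $4/n$; moreover, consecutive denominators have bounded ratio.}
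\begin{description}
 \item[(B1)] If $v\in\Lambda$ and $0<|v|<1$, then $|v|\cdot|t(v)|\ge1/C_0$.
 \item[(B2)] Given intervals of lengths $h\le1/2$ and $\ell$, at most $C_0(1+h\ell)$ elements of $\Lambda$ lie in the first and have their time in the second. If $h\ell\ge C_0$, there is at least one.
\end{description}

In this section and the next, we assume that $0<a<1$.

\subsection{Locating the orbit}

For large $n$, we have $x(n)\ne y(n)$ precisely when $n$ is the time of a point of
\[
 P=\{z\in\Lambda : t(z)\ge1,\ 0\le z+\xi<\nu(t(z))\},
\]
and this point is then unique. Let $P_s=\{z\in P:t(z)\ge s\}$. We order the points of $P_s$ by time, and represent them in formulas by their times. A relation is \emph{definable} if a single MSO formula defines it in the suffix of $x\times y$ starting at $s$, for all sufficiently large $s$. In particular, $P_s$ is definable.

\begin{lemma}\label{lem:locate}
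For every $\zeta>0$ there are $r\ge 1$ and $\rho:\{0,1\}^r\to[-\frac12,\frac12)$ such that the numbers $\rho_n=\rho(x(n)\cdots x(n+r-1))$ satisfy $\|\xi+n\gamma-\rho_n\|<\zeta$ for all large $n$.
\end{lemma}
\begin{proof}
Let $\eta=\min(\zeta,\beta,1-\beta)$, and choose $r$ so that any $r$ consecutive points of an orbit meet every arc of length $\eta/3$. Suppose that $\nu(n),\nu(\tilde n)<\eta/3$ and $\|(\tilde n-n)\gamma\|\ge\zeta$. The points of $[0,\beta)$ that the rotation by $(\tilde n-n)\gamma$ sends into $[\beta,1)$ form an arc of length at least $\eta$. For some $0\le i<r$, the point $\alpha+(n+i)\gamma$ lies in its middle third, and then $x(n+i)=1$ and $x(\tilde n+i)=0$. Hence any two late occurrences $n,\tilde n$ of the same factor of length $r$ satisfy $\|(\tilde n-n)\gamma\|<\zeta$. Define $\rho$ by selecting one late occurrence of each factor that has one.
\end{proof}

\begin{lemma}\label{lem:residues}
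For every $M\ge1$ and every class in $\Lambda/M\Lambda$, the set of pairs of points of $P_s$ whose difference lies in that class is definable.
\end{lemma}
\begin{proof}
Apply Lem.~\ref{lem:locate} with $\zeta=1/10$, and let $j(n)$ be the integer with $|\xi+n\gamma+j(n)-\rho_n|<\zeta$. A point of $P$ with large time $n$ equals $n\gamma+j(n)$. The increment $j(n+1)-j(n)$ is the integer nearest to $\rho_{n+1}-\rho_n-\gamma$, so it is determined by $r+1$ consecutive letters. An automaton can add up these increments, and count positions, modulo $M$.
\end{proof}

\subsection{Wedges}

For $t,W>0$, put
\[
 \delta(t)=t^{-(1+a)/2},\qquad \tau(W)=(c/W)^{1/a},\qquad \delta_W=\delta(\tau(W))=(W/c)^{(1+a)/(2a)}.
\]
Thus $\tau$ is the inverse of $\nu$, and the derivative of $\nu$ is $-ac\,\delta^2$. As $a<1$, we have $\delta(t)=o(\nu(t))$ and $1/\delta(t)=o(t)$ for $t\to\infty$. Consequently,
\begin{equation}\label{eq:sv}
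 \tilde t=t+O(1/\delta(t)) \quad\Longrightarrow\quad \delta(\tilde t)\sim\delta(t) \ \text{ and }\ \nu(\tilde t)=\nu(t)+O(\delta(t)).
\end{equation}

\begin{definition}\label{def:wedge}
A set $X\subseteq P_s$ is a \emph{$\kappa$-wedge} with \emph{offset} $W\ge0$ and \emph{start} $s$ if, for every $z\in\Lambda$ of time $t\ge s$,
\[
 0\le z+\xi\le\nu(t)-W-\kappa\delta(t)
 \ \Longrightarrow\ z\in X \ \Longrightarrow\
 0\le z+\xi\le\nu(t)-W+\kappa\delta(t).
\]
Its \emph{width} at time $t$ is $h(t)=\max(\nu(t)-W,\delta(t))$, and its \emph{headroom} is $\nu(s)-W$.
\end{definition}

The width decreases with time. The set $P_s$ is a $1$-wedge with offset $0$. A wedge $X$ with positive offset is finite, and if it is non-empty we denote its last point by $e_X$. We count \emph{steps} in a wedge along its points in order of time.

All statements about wedges assume that the start is sufficiently large. This threshold and the constants implied by $O(\cdot)$ and $\asymp$ may depend on the parameters in \eqref{eq:words} and on fixed quantities such as $\kappa$. They never depend on the wedge or its offset, and the constants do not depend on its start.

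\begin{lemma}\label{lem:gaps}
Fix $\kappa$ and $K$, and let $X$ be a non-empty $\kappa$-wedge with offset $W$.
\begin{enumerate}
 \item If $z\ne\tilde z$ are at most $K$ steps apart in $X$ and $h=h(t(z))$, then
 \[
  |\tilde z-z|\asymp h,\qquad |t(\tilde z-z)|\asymp1/h,\qquad h(t(\tilde z))\asymp h.
 \]
 \item If $W>0$, then $t(e_X)=\tau(W)+O(1/\delta_W)$, $\;h(t(e_X))\asymp\delta_W$, and $e_X+\xi=O(\delta_W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z\in X$, $t=t(z)$, $h=h(t)$, and let $C_1$ be a large constant. Suppose first that $\nu(t)-W\ge C_1\delta(t)$. On the time interval $(t,t+2C_0/h]$ we then have
\[
 \nu-W-\kappa\delta\ \ge\ h-2acC_0\,\delta(t)^2/h-\kappa\delta(t)\ \ge\ h/2 .
\]
By (B2), $z$ has a successor in $X$ within this interval. Suppose next that $\nu(t)-W<C_1\delta(t)$, so that $h\asymp\delta(t)$. For a large constant $C_2$, the decreasing function $\nu-W+\kappa\delta$ is negative at $t+C_2/\delta(t)$, and $X$ has no point beyond that time.

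In both cases the successor of $z$, if it exists, comes within time $O(1/h)$. As $h\ge\delta(t)$, the widths at the two points are comparable by \eqref{eq:sv}. Iterating at most $K$ times gives $h(t(\tilde z))\asymp h$, $t(\tilde z-z)=O(1/h)$, and $\tilde z-z=O(h)$. The lower bounds in (1) follow from (B1).

For (2), let $t=t(e_X)$. Since $e_X$ belongs to $X$ and has no successor, $-\kappa\delta(t)\le\nu(t)-W<C_1\delta(t)$. Hence $\nu(t)\sim W$ and $t\sim\tau(W)$. The last two claims follow at once, and the first follows from the mean value theorem.
\end{proof}

\subsection{Gauges and cuts}

A formula cannot store an element of $\Lambda$, but it can point to two positions whose difference is that element.

\begin{definition}
A \emph{$K$-gauge} of a wedge $X$ is a pair $(z,\tilde z)$ of points, at most $K$ steps apart in $X$, whose \emph{value} $u=\tilde z-z$ is positive. The \emph{time} of the gauge is $t(z)$. For $j\in\{1,2,3\}$, the gauge determines the \emph{cut}
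\[
 X[ju]=\{z_1\in X : t(z_1)\ge t(z),\ z_1+ju\in X\}.
\]
\end{definition}

As in this notation, we often refer to a gauge by its value.

\begin{lemma}\label{lem:definable}
Fix $\kappa$, $K$, and $r\in\K\setminus\{0\}$. The following are definable, by formulas that have $X$ as a parameter and are correct whenever $X$ is a $\kappa$-wedge.
\begin{enumerate}
 \item The set of $K$-gauges of $X$.
 \item The relation ``$t(z_1)\ge t(z)$ and $z_2-z_1=ru$'' between a $K$-gauge $(z,\tilde z)$ of value $u$ and points $z_1,z_2\in X$.
 \item The cuts $X[ju]$ determined by a $K$-gauge.
\end{enumerate}
Furthermore, if $X$ has offset $W$ and start $s$, then $X[ju]$ is a $\tilde\kappa$-wedge with offset $W+ju$ and start $\max(t(z),s-jt(u))$, where $\tilde\kappa$ depends only on $\kappa$ and $K$.
\end{lemma}
\begin{proof}
Call the difference of two distinct points of $X$ \emph{short} if they are $O(1)$ steps apart. By Lem.~\ref{lem:gaps}, a short difference $v$ satisfies $|v'|\asymp|t(v)|\asymp1/|v|$. Hence $\Nm(v)$ ranges over a finite set, and is determined by the class of $v$ modulo $M\Lambda$ for a large fixed $M$. Since $v'$ has the sign of $-\Delta t(v)$, Lem.~\ref{lem:residues} lets us define the sign of $v$. This proves (1).

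Next, let $v,\tilde v$ be short differences with $|v|\asymp|\tilde v|$. The ratio $\tilde v/v=\tilde vv'/\Nm(v)$ is bounded, has a bounded conjugate, and has a bounded denominator. It therefore lies in a finite set $F\subseteq\K$. Choose an integer $D\ge1$ with $Df\Lambda\subseteq\Lambda$ for all $f\in F$. For $f\in F$, the element $D\tilde v-Dfv$ of $\Lambda$ has bounded norm, so for large $M$ it belongs to $M\Lambda$ only if it is zero. Thus the classes of $v$ and $\tilde v$ modulo $M\Lambda$ determine $\tilde v/v$ exactly. By Lem.~\ref{lem:gaps}, this applies to any two short differences with a common endpoint.

Now suppose that the relation in (2) holds. As $(ru)'=O(1/u)$, the times of $z_1$ and $z_2$ differ by $O(1/u)$. We also have $u\asymp h(t(z))\ge h(t(z_1))\ge\delta(t(z_1))$. By \eqref{eq:sv}, the width is $O(u)$ between the times of $z_1$ and $z_2$, so by (B2) these points are at most $\tilde K=O(1)$ steps apart. Lem.~\ref{lem:gaps} then gives $h(t(z_1))\asymp u$. Since the width is monotone, all differences of consecutive points from $z$ to $z_1$ have size $\asymp u$, and their ratios to $u$ lie in a fixed finite set $\tilde F$.

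The formula for (2) first checks that $t(z_1)\ge t(z)$, and that $z_1,z_2$ are distinct and at most $\tilde K$ steps apart. It then simulates an automaton that passes through the following short differences: $u$, the consecutive differences from $z$ to $z_1$, and finally $z_2-z_1$. Adjacent members of this list share an endpoint, so the automaton can maintain the exact ratio of the current member to $u$. It rejects if an intermediate ratio leaves $\tilde F$, and accepts if the last ratio is $r$. This proves (2), and (3) follows by taking $r=j$.

Finally, at every time $t\ge t(z)$ we have $t(ju)=O(1/u)=O(1/\delta(t))$. The last assertion follows by applying Def.~\ref{def:wedge} to $z_1$ and $z_1+ju$, and using \eqref{eq:sv}.
\end{proof}

We also need a supply of gauges. It is important that $K$ does not depend on $\kappa$ in the next statement.

\begin{lemma}\label{lem:supply}
For every $N_0$ there is $K$ such that for every $\kappa$ there is $C$ with the following property. Let $X$ be a $\kappa$-wedge with offset $W$. Let $u\in\Lambda$ be positive, with $|\Nm(u)|\le N_0$ and $u\ge C\delta_{W+u}$, and suppose that $X$ has headroom at least $20u$. Then $X$ has a $K$-gauge of value $u$ whose time $t$ satisfies $9u\le\nu(t)-W\le11u$, and whose three cuts are non-empty and have headroom at least $6u$.
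\end{lemma}
\begin{proof}
We have $|t(u)|=|u-u'|/|\Delta|\le C_3/u$, where $C_3$ depends only on $N_0$ and $\gamma$. Put $C_4=C_0+3C_3$ and $t_0=\tau(W+10u)$, and let $T=[t_0-C_4/u,\,t_0+C_4/u]$. As $\delta(t_0)\asymp\delta_{W+u}\le u/C$, on $T$ we have $\nu-W=10u+O(u/C^2)$ and $\kappa\delta=O(u/C)$. For large $C$, both $\nu-W\pm\kappa\delta$ therefore lie in $[9u,11u]$ on $T$. In particular, $T$ lies after the start of $X$.

By (B2), there is $z\in\Lambda$ with $0\le z+\xi\le u$ and $t_0\le t(z)\le t_0+C_0/u$. The points $z,z+u,z+2u,z+3u$ have their times in $T$, and so belong to $X$. Again by (B2), at most $C_0(1+22C_4)$ points of $X$ have their times in $T$; let $K$ be an integer above this bound. Then $(z,z+u)$ is a $K$-gauge. Each cut $X[ju]$ contains $z$, starts at $t(z)$, and has headroom at least $(9-j)u$.
\end{proof}

\section{Prefix-Independent Verification under Slow Noise}
\label{sec:slow}

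This section proves the main result.

\begin{theorem}\label{thm:slow}
Let $\gamma$ be a real quadratic irrational, let $\alpha\in\mathbb{R}$ and $0<\beta<1$, let $c\in\mathbb{Q}(\gamma)$ be positive, and let $0<a<1$ be rational. The prefix-independent membership problem of $x\times y$ is undecidable.
\end{theorem}

Given a two-counter machine, we shall construct an MSO sentence $\psi$ with two properties. If $\psi$ holds in a sufficiently late suffix of $x\times y$, then the machine halts (Prop.~\ref{prop:sound}). If the machine halts, then $\psi$ holds in every sufficiently late suffix (Prop.~\ref{prop:complete}). The words with infinitely many suffixes satisfying $\psi$ form a prefix-independent language, which is effectively $\omega$-regular by B\"uchi's theorem. It contains $x\times y$ if and only if the machine halts. Since halting from empty counters is undecidable \cite{minsky}, the theorem will follow.

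\subsection{Reading at two speeds}

For a sequence $d(1),d(2),\ldots$ of symbols and $\ell\ge1$, define the word of pairs
\[
 \langle d\rangle_\ell=(d(1),d(2))\,(d(2),d(4))\cdots(d(\ell),d(2\ell)).
\]

\begin{lemma}\label{lem:twospeed}
Given a two-counter machine, one can compute a regular language $R$ over $\{0,1,2,3\}^2$ such that the machine halts from empty counters if and only if $\langle d\rangle_\ell\in R$ for some $d$ and $\ell$.
\end{lemma}
\begin{proof}
We use $0$ as a blank, $1$ and $2$ as tokens for the counters, and $3$ as a separator. \emph{Row} $n$ consists of the positions $2^n\le i<2^{n+1}$. The automaton for $R$ checks that $d(1)=d(\ell)=3$, that $d(i)=0$ for odd $i>1$, and that $d(2i)=3$ if and only if $d(i)=3$. By induction, the separators up to $\ell$ are then exactly at the powers of two. So the automaton recognises the beginning of each row, and reads complete rows followed by one separator.

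Starting with row $1$, the automaton executes one instruction per row, and keeps the current instruction in its state. Counter $k$ is the number of tokens $k$ in the row, so zero tests can be made on the first components. The automaton requires $d(2i)=d(i)$ throughout the row, with one exception: an increment of counter $k$ calls for exactly one pair $(0,k)$, and a decrement for exactly one pair $(k,0)$. It accepts if the machine has halted when the last separator is read.

Row $1$ has no tokens. Every later row that is read in full consists of the second components seen during the previous row, interleaved with blanks. An accepted word $\langle d\rangle_\ell$ thus describes a halting run. Conversely, every halting run can be written in this way, because each row $n\ge1$ has a blank available for an increment.
\end{proof}

A fifth symbol, $4$, will serve as an end marker. We say that an element of $\mathbb{R}/\Z$ \emph{shows} the symbol $b\in\{0,\ldots,4\}$ if it is within $1/20$ of $b/5$.

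\subsection{The sentence}

Write $a=p/q$ with integers $0<p<q$, and fix an integer $\mu\ge1$ with $\mu c\in\Lambda$. We choose constants in the following order. None depends on the machine.
\begin{enumerate}
 \item Let $N_0\ge1$ bound the absolute values of the norms of the numbers $\binom pi c\mu^p$ for $0\le i\le p$. Take $K$ from Lem.~\ref{lem:supply}. From now on, \emph{gauge} means $K$-gauge.
 \item By Lem.~\ref{lem:definable}, choose $\kappa$ so that every set obtained from $P_s$ by at most $p+3$ successive cuts is a $\kappa$-wedge. Take $C$ from Lem.~\ref{lem:supply}.
 \item Choose an integer $J$ with $\eps^{-J}\ge C\cdot2^{(p+q)/(2p)}(2\mu)^{(p+q)/2}$.
 \item Choose $K_1$ so that, in a $\kappa$-wedge with offset $W>0$, any point $z$ with $\nu(t(z))-W\le11\eps^{-J}\delta_W$ is among the last $K_1$ points. This is possible by (B2) and Lem.~\ref{lem:gaps}(2): from such a point on, the wedge has width $O(\delta_W)$ and lasts for time $O(1/\delta_W)$.
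 \item Choose a sufficiently large integer $M$, and put $\zeta=M^{-1/2}$. No implied constant below depends on $M$.
\end{enumerate}

A \emph{frame} consists of a wedge $X$ obtained from $P_s$ by $p+1$ successive cuts with $j=1$, together with two gauges $u_0$ and $m$ of $X$, where the first point of $m$ is among the last $K_1$ points of $X$. Given a frame, we let $W$ be the offset of $X$ and put
\[
 Y=X[u_0],\qquad u_i=\eps^iu_0,\qquad G(v)=\frac mM\bigl(\tau(W+v)-\tau(W)\bigr).
\]
Lem.~\ref{lem:gaps} gives $m\asymp\delta_W$ and $|t(m)|\asymp1/\delta_W$. It also gives $u_0=O(W)$. Indeed, if the first of the $p+1$ cuts uses a gauge of time $t$, then $W$ is at least the value of that gauge, which is $\asymp\nu(t)$, and all later widths are $O(\nu(t))$.

The expression $\det(m,v)=m\,t(v)-v\,t(m)$ is an integer-valued bilinear form on $\Lambda$. For a non-empty $\kappa$-wedge $Z$ with offset $W+v$, where $0\le v\le3u_0$, define the \emph{label}
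\[
 \lambda(Z)=\frac1M\det(m,e_Z-e_X)\ \in\ \mathbb{R}/\Z .
\]
The label takes finitely many values, and is definable by Lem.~\ref{lem:residues}. As $W+v\asymp W$, Lem.~\ref{lem:gaps}(2) gives $e_Z-e_X=O(\delta_W)$ and $t(e_Z-e_X)=\tau(W+v)-\tau(W)+O(1/\delta_W)$. Hence
\begin{equation}\label{eq:label}
 \lambda(Z)\equiv G(v)+O(1/M) \pmod 1 .
\end{equation}

For $Z\in\{X,Y\}$ and a gauge $u$ of $Z$ with non-empty cuts, put $\lambda_j=\lambda(Z[ju])-\lambda(Z)$ and
\[
 \slow(Z,u)=4\lambda_1-\lambda_2,\qquad
 \fast(Z,u)=2\lambda_2-4\lambda_1,\qquad
 \cubic(Z,u)=\lambda_3-3\lambda_2+3\lambda_1 .
\]
A \emph{scan} of $Z$ is a non-empty finite sequence of gauges of $Z$, with increasing times and non-empty cuts, whose values are consecutive terms of $(u_i)$. Let $R$ be the language of Lem.~\ref{lem:twospeed}. The sentence $\psi$ states that some frame passes the following tests.
\begin{description}
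 \item[(T1)] There is a scan $u_0,\ldots,u_I$ of $X$, from the gauge $u_0$ to the gauge $m$, along which $\|\cubic(X,u_i)\|\le\zeta$.
 \item[(T2)] There is a scan $u_1,\ldots,u_{\ell_1}$ of $X$, beginning after the gauge $u_0$, along which $\|\slow(X,u_i)\|\le\zeta$, and such that $\fast(X,u_{\ell_1})$ shows $4$.
 \item[(T3)] There is a scan $u_1,\ldots,u_\ell$ of $Y$ along which $\slow(Y,u_i)$ and $\fast(Y,u_i)$ show symbols, and the resulting word of pairs belongs to $R$.
\end{description}

These tests are expressible in MSO. A scan is given by the set of the first points of its gauges, each coloured by the signed number of steps to the second point. Lem.~\ref{lem:definable}(2) verifies that each value is $\eps$ times the previous one. Applied in $X$, it also verifies that the first value in (T2) and in (T3) is $\eps u_0$; for (T3), note that $Y\subseteq X$ and that no point of $Y$ precedes the time of the gauge $u_0$. Everything in $\psi$ other than $R$ is fixed, so $\psi$ can be computed from the machine.

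To see what the tests measure, put
\[
 S=2G'(0)u_0,\qquad H=2G''(0)u_0^2,\qquad \Theta=|G'''(0)|\,u_0^3,
\]
where primes on $G$ denote derivatives. Since $\tau$ is a power function and $u_0=O(W)$, we have $|G'''(v)|\asymp|G'''(0)|$ on $[0,3u_0]$. On this interval, $G$ is therefore within $O(\Theta)$ of its quadratic Taylor polynomial. Substituting into \eqref{eq:label}, we obtain, modulo $1$ and up to errors $O(\Theta+1/M)$,
\begin{equation}\label{eq:readings}
 \begin{aligned}
 \slow(X,u_i)&\approx S\eps^i, &\qquad \fast(X,u_i)&\approx H\eps^{2i}, &\qquad \cubic(X,u_i)&\approx 0,\\
 \slow(Y,u_i)&\approx S\eps^i+H\eps^i, & \fast(Y,u_i)&\approx H\eps^{2i}. &&
 \end{aligned}
\end{equation}
Test (T1) will ensure that the errors are small, and (T2) that the terms $S\eps^i$ are negligible. Test (T3) then reads the sequence $(H\eps^i)$ at two speeds.

\subsection{Soundness}

\begin{proposition}\label{prop:sound}
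If $\psi$ holds in a sufficiently late suffix of $x\times y$, then the machine halts.
\end{proposition}
\begin{proof}
Take a frame that passes the tests. For $0\le i\le I$, consider the real number
\[
 T_i=G(3u_i)-3G(2u_i)+3G(u_i)-G(0).
\]
The mean value theorem for third differences gives $|T_i|\asymp\Theta\eps^{3i}$. In particular, $|T_{i-1}|=O(|T_i|)$. Since $u_I=m\asymp\delta_W$ and $\delta_W^2\asymp W/\tau(W)$, we have
\[
 |T_I|\asymp\frac{\delta_W^4\,\tau(W)}{MW^3}\asymp\frac1{MW\tau(W)}=O(1/M),
\]
because $W\tau(W)=c\,\tau(W)^{1-a}$ is large. Thus $|T_I|\le2\zeta$. By (T1) and \eqref{eq:label}, $\|T_i\|\le2\zeta$ for all $i$. Now if $|T_i|\le2\zeta$, then $|T_{i-1}|=O(\zeta)$ is less than $1/2$, and so $|T_{i-1}|=\|T_{i-1}\|\le2\zeta$. By downward induction $|T_0|\le2\zeta$. Hence $\Theta=O(\zeta)$, and all errors in \eqref{eq:readings} are $O(\zeta)$.

Let $d(i)\in\{0,\ldots,4\}$ be such that $d(i)/5$ is nearest to $H\eps^i$ modulo $1$. If a quantity of the form $H\eps^i+O(\zeta)$ shows a symbol, this symbol must be $d(i)$, since $1/20+O(\zeta)<1/10$. Test (T2) therefore gives $d(2\ell_1)=4$. In (T3), the second components are $d(2),\ldots,d(2\ell)$, and none of them is $4$. It follows that $\ell<\ell_1$.

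Consequently, (T2) gives $\|S\eps^i\|=O(\zeta)$ for all $1\le i\le\ell$, and so the first components in (T3) are $d(1),\ldots,d(\ell)$. We conclude that $\langle d\rangle_\ell\in R$, and the machine halts by Lem.~\ref{lem:twospeed}.
\end{proof}

\subsection{Completeness}

It remains to make an arbitrarily long sequence $d$ appear, although $W$ is a sum of only $p+1$ values of gauges. The sequence will be spelled by the leading digits of a fixed multiple of a binomial coefficient.

\begin{lemma}\label{lem:binomial}
Let $B\in\K$ and let $r\ge2$ be an integer. There is an integer $Q\ge1$ such that the following holds for every positive multiple $n$ of $Q$ and every $i\in\Z$. As $A\to\infty$ through multiples of $Q$, we have in $\mathbb{R}/\Z$
\[
 \frac{B\eps^{\,i-2nA}}{(1+\eps^{2A})^r}\longrightarrow\binom{n+r-1}{r-1}B\eps^i,
 \qquad
 \frac{B\eps^{\,i-(2n-1)A}}{(1+\eps^{2A})^r}\longrightarrow0 .
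\]
\end{lemma}
\begin{proof}
The rationals $b_j=\Tr(B\eps^j)$, for $j\in\Z$, satisfy $b_{j+1}=\Tr(\eps)b_j-b_{j-1}$, and $\Tr(\eps)$ is an integer. They thus have a common denominator $D$ and are periodic modulo $1$. Write
\[
 (1+\eps^{2A})^{-r}=\sum_{k\ge0}f_k\,\eps^{2kA},\qquad f_k=(-1)^k\binom{k+r-1}{r-1}.
\]
The integers $f_k$ are periodic modulo $D$. Let $Q$ be an even multiple both of the period of $(b_j \bmod 1)$ and of $D$ times the period of $(f_k\bmod D)$. Then $D$ divides $\sum_{k<n}f_k$.

For each fixed integer $j\ge1$,
\[
 B\eps^{\,i-jA}=b_{i-jA}-B'\eps^{\,jA-i}\equiv b_i+o(1)\pmod1 .
\]
Expand either expression in the statement as a series. The terms with $k<n$ contribute $b_i\sum_{k<n}f_k+o(1)$, which is $o(1)$ modulo $1$. In the first series, the term $k=n$ equals $f_nB\eps^i$ and the remaining tail is $o(1)$. In the second, the whole tail $k\ge n$ is $o(1)$.
\end{proof}

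\begin{proposition}\label{prop:complete}
If the machine halts, then $\psi$ holds in every sufficiently late suffix of $x\times y$.
\end{proposition}
\begin{proof}
Fix a large $s$. Take $d$ and $\ell$ with $\langle d\rangle_\ell\in R$, and reset $d(2\ell+2)$ to $4$. There is a non-empty open interval $U\subseteq(0,\infty)$ all of whose elements $H_\star$ satisfy
\begin{equation}\label{eq:target}
 \|H_\star\eps^i-d(i)/5\|<1/40\qquad(1\le i\le2\ell+2).
\end{equation}
To find it, choose intervals of length $1/20$ for $H_\star\eps^i$ in decreasing order of $i$. Dividing one by $\eps$ yields an interval longer than $2$, which contains a suitable choice for the next.

\medskip\noindent\emph{The shape of the frame.} For positive integers $A,k,b$ to be chosen, put $w=1+\eps^{2A}$ and
\[
 W=c\,(\mu w\eps^{2k})^p,\qquad u_0=\eps^{2kp+b},\qquad m=\eps^{k(p+q)-J}.
\]
Then $\tau(W)=(\mu w\eps^{2k})^{-q}$ and $\delta_W=(\mu w)^{(p+q)/2}\eps^{k(p+q)}$. As $1<w<2$, the choice of $J$ gives
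\begin{equation}\label{eq:m}
 C\delta_{2W}\le m\le\eps^{-J}\delta_W .
\end{equation}
Put $E=k(q-p)+J$. Differentiating $\tau$, we find
\[
 S=\frac{B_1\eps^{\,b-E}}{w^{q+p}},\qquad
 H=\frac{B_2\eps^{\,2b-E}}{w^{q+2p}},\qquad
 \Theta=O(\eps^{\,3b-E}),
\]
where
\[
 B_1=-\frac{2q}{pMc\,\mu^{q+p}},\qquad B_2=\frac{2q(q+p)}{p^2Mc^2\mu^{q+2p}}>0 .
\]
Both $B_1$ and $B_2$ lie in $\K$, and they do not depend on $A,k,b$.

\medskip\noindent\emph{The choice of parameters.} Let $Q$ be a common multiple of $q-p$ and of the integers that Lem.~\ref{lem:binomial} provides for $(B_1,q+p)$ and for $(B_2,q+2p)$. Let $r=q+2p$. Along $n=Q,2Q,\ldots$, the numbers $\binom{n+r-1}{r-1}$ tend to infinity, and their consecutive ratios tend to $1$. Hence, for every large $j$, one of them lies in $B_2^{-1}\eps^{-j}U$. Fix such $j$ and $n$ with $j\equiv J\pmod{q-p}$, so that
\[
 H_\star=\binom{n+r-1}{r-1}B_2\,\eps^j\in U .
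\]
Fix also a multiple $n_1>2n+p$ of $Q$. We let $A\to\infty$ through multiples of $Q$, and set
\[
 b=(2n_1-2n-1)A+j,\qquad E=b+(2n_1-1)A .
\]
Then $k=(E-J)/(q-p)$ is an integer tending to infinity, and
\[
 b-E=-(2n_1-1)A,\qquad 2b-E=j-2nA,\qquad 3b-E\to\infty,\qquad b-2pA\to\infty .
\]
Thus $\Theta\to0$. By Lem.~\ref{lem:binomial}, for each fixed $i$ we have in $\mathbb{R}/\Z$
\begin{equation}\label{eq:limits}
 S\eps^i\to0,\qquad H\eps^i\to H_\star\eps^i .
\end{equation}
Moreover, $m=u_I$ for $I=E-b-2J$, which tends to infinity.

\medskip\noindent\emph{The existence of the frame.} We have $W=W_0+\cdots+W_p$, where
\[
 W_i=\binom pi c\mu^p\eps^{2kp+2iA}.
\]
The numbers $W_i$ and $u_i$ lie in $\Lambda$, and their norms are at most $N_0$ in absolute value. As $A\to\infty$, the quantities $W_0$, $W_{i+1}/W_i$, and $u_0/W_p$ tend to $0$. For large $A$, each of $W_0,\ldots,W_p,u_0,\ldots,u_I$ is at least $m$, and so at least $C\delta_{2W}$ by \eqref{eq:m}. All offsets that arise below are at most $2W$, and $\delta_W$ increases with $W$.

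We may therefore apply Lem.~\ref{lem:supply} repeatedly, starting from $P_s$ and cutting by $W_0,\ldots,W_p$ in turn. This yields a wedge $X$ with offset $W$ and headroom at least $6W_p\ge20u_0$. The lemma next supplies gauges $u_0,\ldots,u_I$ of $X$ with non-empty cuts. Their times increase because $11\eps<9$. By \eqref{eq:m} and the choice of $K_1$, the gauge $u_I=m$ begins among the last $K_1$ points of $X$. We thus have a frame. The wedge $Y=X[u_0]$ has headroom at least $6u_0\ge20u_1$, so the lemma also supplies a scan $u_1,\ldots,u_\ell$ of $Y$.

\medskip\noindent\emph{The tests.} The errors in \eqref{eq:readings} are $O(1/M)+o(1)$, uniformly in $i$. For large $A$ they are below $\zeta/2$, and (T1) holds. By \eqref{eq:limits}, we also have $\|\slow(X,u_i)\|\le\zeta$ for $1\le i\le\ell+1$. By \eqref{eq:target} and \eqref{eq:limits}, $\fast(X,u_{\ell+1})$ shows $d(2\ell+2)=4$, so (T2) holds with $\ell_1=\ell+1$. Likewise, for $1\le i\le\ell$, the quantities $\slow(Y,u_i)$ and $\fast(Y,u_i)$ show $d(i)$ and $d(2i)$ respectively. Hence (T3) holds.
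\end{proof}

This completes the proof of Thm.~\ref{thm:slow}.

\section{Verification under Fast Noise}
\label{sec:fast}

For $a\ge1$, the disagreements are sparse enough to follow the self-similarity of the rotation. The next proof combines this self-similarity, which is classical over quadratic fields (see, e.g., \cite{bc}), with the contraction method of Elgot and Rabin \cite{er} in the form used by Carton and Thomas \cite{ct}. As the word is fixed, the algorithm may contain finitely many constants that depend on it.

\begin{theorem}\label{thm:fast}
Let $\gamma$ be a real quadratic irrational, let $\alpha,\beta,c\in\mathbb{Q}(\gamma)$ with $0<\beta<1$ and $c>0$, and let $a\ge1$. The membership problem of $x\times y$ is decidable.
\end{theorem}
\begin{proof}
Choose an integer $D\ge1$ such that $\Lambda_1=D^{-1}\Lambda$ contains $\xi$ and $\beta$. After replacing $\eps$ by a power, we may assume that it acts trivially on $\Lambda_1/\Lambda$. The coset $\Pi=\xi+\Lambda$ then satisfies $\eps\Pi=\Pi$. To $z=\xi+n\gamma+j\in\Pi$ we assign the time
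\begin{equation}\label{eq:time}
 n(z)=n=(z-z'+\xi'-\xi)/\Delta .
\end{equation}
We have $y(n)=1$ if and only if some point of $\Pi$ of time $n$ lies in $[-\beta,0)$. For large $n$, we have $x(n)\ne y(n)$ if and only if some such point lies in $[0,\nu(n))$; we call that point a \emph{disagreement}.

Fix $\eta\in\Lambda$ with $0<\eta<\min(1-\beta,|\Delta|)$, and let $V=[0,\eta)$. By \eqref{eq:time}, ordering $\Pi\cap V$ by time is the same as ordering it by $-z'/\Delta$. Multiplication by $\eps$ is therefore an order isomorphism from $\Pi\cap V$ onto $\Pi\cap\eps V$. We write $z^+$ for the successor of $z$ in $\Pi\cap V$.

\medskip\noindent\emph{Self-similarity.} For $N>0$, the set $F=\{f\in\Lambda_1\cap V:|f'|\le N\}$ is finite. Let the \emph{type} of $z\in\Pi\cap V$ be $\{f\in F:f\le z\}$. The type decides every comparison $z\ge f$ with $f\in\Lambda_1$ and $|f'|\le N$, since thresholds outside $V$ give constant answers. We claim that for large $N$, the type of $z$ determines:
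\begin{enumerate}
 \item the factor of $y$ from time $n(z)$ up to, but excluding, time $n(z^+)$;
 \item the sequence of types of the points of $\Pi\cap V$ from $\eps z$ up to, but excluding, $\eps z^+$.
\end{enumerate}
By (B2), return times to $V$ and to $\eps V$ are bounded. So (1) and (2) involve only points $z+g$ and $\eps z+g$, where $g$ ranges over a finite subset of $\Lambda$ that is independent of $N$. Item (1) is decided by comparing each $z+g$ with $-\beta$, $0$, and $\eta$, which the type does for large $N$. Item (2) is decided by the comparisons $\eps z+g\ge f$ with $f\in F\cup\{0,\eps\eta,\eta\}$. Each of these reads $z\ge(f-g)/\eps$. This threshold lies in $\Lambda_1$, and its conjugate $\eps(f'-g')$ has absolute value at most $\eps(N+O(1))\le N$. The claim follows.

Items (1) and (2) define non-erasing morphisms $\pi$ and $\sigma$ on the finite alphabet of types. By induction, if $z$ has type $b$, then the factor of $y$ from $\eps^jz$ up to $\eps^jz^+$ is $\pi(\sigma^j(b))$.

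\medskip\noindent\emph{The disagreements.} Choose $z_0\in\Pi\cap V$ with large time. The times of $z_0,\eps z_0,\eps^2z_0,\ldots$ increase to infinity. Let $z_0,\ldots,z_{r-1}$ be the points of $\Pi\cap V$ from $z_0$ up to, but excluding, $\eps z_0$, and let $b_0,\ldots,b_{r-1}$ be their types. Suppose that a disagreement $z$ occurs at or after $\eps^jz_0$ and before $\eps^{j+1}z_0$. Then $z\in V$ and $|z'|\ge\eps^{-j}|z_0'|$. Provided $z_0$ was chosen late enough, \eqref{eq:time} gives
\[
 0\le z<\frac c{n(z)}\le\frac{2c|\Delta|}{|z'|}<\eps^j\eta .
\]
Hence $\eps^{-j}z\in\Pi\cap V$, and so $z=\eps^jz_i$ for some $i<r$.

The point $\eps^jz_i$ is a disagreement if and only if $\eps^jz_i\cdot n(\eps^jz_i)^a<c$. Here $z_i\neq0$, because $z_i'\ne0$. By \eqref{eq:time}, the left side tends to infinity with $j$ if $a>1$, and is a polynomial in $\eps^j$ if $a=1$. In both cases, the truth of the inequality is eventually independent of $j$.

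A suffix of $x\times y$ is therefore a concatenation of blocks, indexed in lexicographic order by the pairs $(j,i)$ with $j\ge j_0$ and $0\le i<r$. Block $(j,i)$ is the product of $\pi(\sigma^j(b_i))$ with itself, except that its first letter is changed to $(1,0)$ when $i$ belongs to a fixed set.

\medskip\noindent\emph{The algorithm.} Let a deterministic parity automaton be given. The \emph{effect} of a non-empty finite word records, for each starting state, the state reached and the highest colour seen. Map a non-empty binary word $u$ to the pair consisting of the effect of $u\times u$ and the effect of $u\times u$ with its first letter changed to $(1,0)$. This is a morphism $\varphi$ into a finite semigroup. The restriction of $\varphi\pi\sigma^{j}$ to single types ranges over a finite set, and determines that of $\varphi\pi\sigma^{j+1}$. The sequence of these restrictions is thus ultimately periodic, with computable preperiod and period. The same then holds for the sequence of effects of the blocks, from which acceptance can be read off.
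\end{proof}

\section{The Sturmian Case}
\label{sec:sturmian}

We now turn to the word $x$ on its own. When the endpoints of the arc lie on one orbit, as they do for Sturmian words, the noisy word carries a copy of its model.

\begin{lemma}\label{lem:recover}
Suppose that $0<a<1$ and $\beta\in\Z+\Z\gamma$. There is $r$ such that, for all large $n$, the letter $y(n)$ is a fixed function of $x(n-r),\ldots,x(n+r)$.
\end{lemma}
\begin{proof}
Write $\beta\equiv k\gamma\pmod1$. Apply Lem.~\ref{lem:locate} with $\zeta<\min(\beta,1-\beta)/4$, and let $n$ be so large that $\nu(n),\nu(n-k)<\zeta$ as well. If $|\rho_n|\ge2\zeta$, then $\|\xi+n\gamma\|>\zeta$, and so $y(n)=x(n)$. Otherwise, modulo $1$ we have $\alpha+n\gamma\equiv\beta+\theta$ and $\alpha+(n-k)\gamma\equiv\theta$ for some $\theta$ with $|\theta|<3\zeta$. Each of $y(n)=1$ and $x(n-k)=0$ is then equivalent to $\theta<0$, and so $y(n)=1-x(n-k)$.
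\end{proof}

For the opposite case we use \cite[Thm.~4]{noisy}, which specialises as follows. Code an irrational circle rotation by two arcs whose endpoints lie on distinct orbits, and suppose that the rotation and the endpoints are real algebraic numbers.\footnote{Algebraicity makes the language of recurrent factors recursive and the distances between iterates of the endpoints computable, as the cited theorem requires.} Let the $n$-th letter of a computable word code some point at distance less than $\tilde\nu(n)$ from the $n$-th point of an orbit, where $\tilde\nu$ converges effectively to $0$. Then the word is effectively almost-periodic, and its membership problem is decidable.

\begin{theorem}\label{thm:classification}
Let $\gamma$ be a real quadratic irrational, let $\alpha,\beta,c\in\mathbb{Q}(\gamma)$ with $0<\beta<1$ and $c>0$, and let $a>0$ be rational.
\begin{enumerate}
 \item If $a<1$ and $\beta\in\Z+\Z\gamma$, the prefix-independent membership problem of $x$ is undecidable.
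 \item In all other cases, the membership problem of $x$ is decidable for all $\omega$-regular languages.
\end{enumerate}
\end{theorem}
\begin{proof}
In Case (1), Lem.~\ref{lem:recover} provides a sliding block code that maps $x$ to a word having a suffix in common with $x\times y$. The preimage of a prefix-independent $\omega$-regular language under a sliding block code is prefix-independent and effectively $\omega$-regular. The claim follows from Thm.~\ref{thm:slow}.

In Case (2), if $a\ge1$ we apply Thm.~\ref{thm:fast}. If $\beta\notin\Z+\Z\gamma$, we apply the result quoted above. The word $x$ is computable because each letter is decided by comparing two real algebraic numbers.
\end{proof}

Undecidability thus arises from the simplest ways of combining words to which \cite{noisy} applies.

\begin{corollary}
Under the hypotheses of Thm.~\ref{thm:classification}, let $a<1$.
\begin{enumerate}
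 \item If $\beta=1/2$, then $x$ and $y$ are effectively almost-periodic, but the prefix-independent membership problem of $x\times y$ is undecidable.
 \item If $\beta=\{\gamma\}$, then for all $m\ge2$ and $r\ge1$ the subsequence $(x(mn+r))_{n\ge0}$ is effectively almost-periodic, but the prefix-independent membership problem of $x$ is undecidable.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $1/2\notin\Z+\Z\gamma$. We also have $\gamma\notin\Z+\Z m\gamma$ for $m\ge2$, as observed in \cite[Sec.~5]{noisy}. The result quoted above gives effective almost periodicity, and Thms.~\ref{thm:slow} and~\ref{thm:classification} give undecidability.
\end{proof}

We close with two remarks on scope. First, our theorems concern individual, explicitly given traces. They do not address the query, also considered in \cite[Sec.~5]{noisy}, of whether \emph{some} trace within a given noise bound belongs to a language. Second, the undecidability proof uses the units of $\mathbb{Q}(\gamma)$, and Prop.~\ref{prop:complete} uses both the rationality of $a$ and the assumption $c\in\mathbb{Q}(\gamma)$. Since $e^{2\pi i\gamma}$ is transcendental by the Gelfond--Schneider theorem, our rotations are not those arising from algebraic linear recurrence sequences. We leave open whether Thm.~\ref{thm:slow} holds for every irrational $\gamma$.

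\end{document}
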